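# Data sparsity of ϵ-insensitive regression with one, two and three outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate ϵ-insensitive losses vanish on a Euclidean ball, so that all outputs share their support vectors. We ask how many support vectors remain in a very favorable situation: noiseless data, inputs in an interval, a Gaussian kernel, and a target of RKHS norm at most $\rho\epsilon$. The worst case over samples of all sizes is $(4+o(1))\log\rho/\log\log\rho$ for one output and of order $\rho^4$ for two. With three outputs and a constant $\rho$, every training point can be a support vector. For a fixed target and $n$ random inputs, the expected count is $O(n/\log n)$, and this order is attained from three outputs on. The probability of missing the tolerance $\epsilon$ at a new point then decays like $1/\log n$, against $O(1/n)$ for two outputs. Finally, for targets that are mixtures of kernel functions, the logarithmic order is restored, uniformly in the number of outputs.

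**Keywords:** Support vectors, Multivariate regression, Gaussian kernel.

## 1. Introduction

Support vector regression (SVR) (Drucker et al., 1997) discards the training points that lie strictly inside a tube around the regressor. With several outputs, the cross-section of the tube has to be chosen. Pérez-Cruz et al. (2002) used a Euclidean ball. Sangnier et al. (2017) showed that any convex regression loss can be made insensitive on this ball, which adds a group penalty to the dual, and Laforgue et al. (2020) extended the construction to Hilbert-valued outputs. A group penalty allows dual vectors to vanish, but does not say how many do.

For scalar SVR, Steinwart and Christmann (2008) bound the fraction of support vectors from above and below. With noisy data, this fraction is typically positive. With noiseless data from a very smooth target, one may hope for a count that stays bounded as the sample grows. Such bounds are known for Gaussian mixture likelihoods (Polyanskiy and Wu, 2020) and for capacity-achieving distributions (Dytso et al., 2020), where they come from counting zeros of entire functions. In the other direction, all points can become support vectors when the *input* dimension is large (Hsu et al., 2021).

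We ask whether a bounded count survives the passage from one *output* to several. There is a reason to doubt it. A scalar residual must cross the tube to go from one side to the other, whereas a vector residual can slide along the boundary. A related effect is the near-circularity of error curves in complex Chebyshev approximation (Trefethen, 1981).

After reducing the question to the geometry of the residual (Section 3), we determine the worst-case order for every output dimension and identify targets for which the dimension is harmless (Section 4). We then obtain the sharp order for random inputs (Section 5). The scalar bound is a routine zero count, included as a baseline. To our knowledge, the multivariate results are new. Proofs are in Appendix B.

## 2. Framework

**Notations** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^p$ or $\mathbb C^p$, and $u\cdot v=\sum_j u_jv_j$, without conjugation. For an entire function $F$, $M_t(F)=\max_{|z|\le t}|F(z)|$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The input space is $\mathcal X=[-a,a]$, and $c,C$ denote positive constants depending only on $a$.

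**General framework** Let $k(x,x')=e^{-(x-x')^2/2}$, and let $(\mathcal H,\|\cdot\|)$ be the reproducing kernel Hilbert space (RKHS) of the kernel $kI_p$. Changing the bandwidth amounts to changing $a$. For an $\mathbb R^p$-valued measure $\nu$ on $\mathcal X$, we set $k\nu=\int k(\cdot,t)\,d\nu(t)$.

Let $\ell\colon\mathbb R^p\to\mathbb R$ be convex, with $\ell(0)=0$ and $\ell\ge\kappa|\cdot|$ for some $\kappa>0$. Norms and the multiple pinball loss qualify. Following Sangnier et al. (2017), let $\ell_\epsilon(\xi)=\min_{|u|\le\epsilon}\ell(\xi-u)$ and consider

$$\underset{h\in\mathcal H,\ b\in\mathbb R^p}{\text{minimize}}\quad \frac\lambda2\|h\|^2+\frac1n\sum_{i=1}^n\ell_\epsilon\big(y_i-h(x_i)-b\big).\tag{P1}$$

The *design* $x_1,\dots,x_n\in\mathcal X$ consists of distinct points, and $y_i=f(x_i)$. We call $f$ a *$\rho$-target*, for $\rho\ge1$, if $f=h^\dagger+b^\dagger$ with $\|h^\dagger\|\le\rho\epsilon$ and $b^\dagger\in\mathbb R^p$.

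Let $(\hat h,\hat b)$ be a solution. The function $\hat h=\sum_i k(\cdot,x_i)c_i$ is unique, and so are the $c_i\in\mathbb R^p$, since the Gram matrix is invertible. The support vectors are the $x_i$ with $c_i\ne0$, and $N$ is their number.

## 3. Support vectors and the residual curve

Define the normalized residual $r=(f-\hat h-\hat b)/\epsilon$ and the function $Q=r\cdot r-1$.

**Proposition 1 (Residuals)** *Let $f$ be a $\rho$-target.*

1. *We have $r=g+r_\infty$ with $\|g\|\le\rho$ and $r_\infty\in\mathbb R^p$, and $\sum_i|c_i|\le\epsilon\rho^2/4$. All support vectors, except at most $\lambda n\epsilon\rho^2/(4\kappa)$, are zeros of $Q$. If $N>0$, then $r(\mathcal X)$ has diameter at least $1$.*
2. *If $\lambda n\epsilon\rho^2<4\kappa$, then (P1) has the same solutions as*
$$\underset{h\in\mathcal H,\ b\in\mathbb R^p}{\text{minimize}}\ \|h\|\qquad\text{s.t.}\quad|y_i-h(x_i)-b|\le\epsilon\ \text{ for all }i.\tag{P2}$$
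*In this case, the measure $\mu=\epsilon^{-1}\sum_i|c_i|\delta_{x_i}$ satisfies*
$$\hat h=\epsilon\,k(r\mu),\qquad\int r\,d\mu=0,\qquad|r|=1\ \text{ on }\operatorname{supp}\mu.\tag{1}$$

*Conversely, let $r=g+r_\infty$ with $\|g\|\le\rho-1$. Suppose that $|r(x_i)|=1$ for all $i$ and that $\sum_iw_ir(x_i)=0$ for some $w_i>0$. Then, for any $\lambda$ and $\ell$, some $\rho$-target gives $N=n$.*

From now on, results are stated for (P2), which depends on neither $\lambda$ nor $\ell$. Remark 1 in Appendix A treats arbitrary $\lambda$.

## 4. Number of support vectors

### 4.1. Targets in the RKHS

Let $S_p(\rho)$ be the supremum of $N$ over all $n$, all designs and all $\rho$-targets with $p$ outputs.

**Theorem 2 (Three regimes)** *There is $\rho_0$, depending only on $a$, such that:*

1. *$S_1(\rho)=(4+o(1))\dfrac{\log\rho}{\log\log\rho}$ as $\rho\to\infty$;*
2. *$c\rho^4\le S_2(\rho)\le C\rho^4$ for $\rho\ge\rho_0$;*
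3. *$S_p(\rho)=\infty$ for $p\ge3$ and $\rho\ge\rho_0$.*

*Moreover, there is $\delta_0>0$, depending only on $a$, with the following property. If $\rho\ge\rho_0$ and the design is $\delta_0$-dense in $\mathcal X$, then some $\rho$-target gives $N=n$, provided that $p\ge3$, or that $p=2$ and $n\le c\rho^4$.*

The regimes reflect how well a residual can stay on the unit sphere. For $p=1$, the sphere is disconnected. For $p=2$, a residual lying on the circle is the exponential of an entire function, and the growth and decay of functions in $\mathcal H$ force it to be constant. The bound $\rho^4$ is the sharp quantitative form of this obstruction.

For $p=3$, the obstruction disappears. With $t=3\pi x/a$ and $\Omega=\sqrt{t^2+\pi^2}$, the curve

$$r^\circ(x)=\Big(\pi t\,\frac{1-\cos\Omega}{\Omega^2},\ \ \pi\,\frac{\sin\Omega}{\Omega},\ \ 1-\pi^2\,\frac{1-\cos\Omega}{\Omega^2}\Big)\tag{2}$$

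lies on the sphere and is band-limited up to a constant. We borrow it from magnetic resonance, where it describes the state of a spin after a rectangular pulse as a function of the detuning (Rabi, 1937).

### 4.2. Mixtures of kernel functions

A stronger assumption on the target removes all dependence on $p$.

**Theorem 3 (Dimension-free sparsity)** *Let $f=k\nu+b^\dagger$, where $\nu$ is a measure on $\mathcal X$ whose total variation, for the Euclidean norm, is at most $\rho\epsilon$. For $\rho\ge\rho_0$, every $p$ and every design,*
$$N\le C\,\frac{\log\rho}{\log\log\rho}.$$
*This order is attained for every $p$.*

## 5. Statistical guarantees

In Theorem 2, the target may depend on the design. We now fix the target and draw *iid* inputs $X_1,X_2,\dots$ satisfying
$$\mathbb P(|X_1-X_2|\le t)=O(t^\beta)\quad\text{as }t\to0,\ \text{for some }\beta\in(0,1].$$
This covers bounded densities, as well as the arcsine law $\sigma$, which is the law of $a\cos\vartheta$ for a uniform angle $\vartheta$. Let $\hat f_n=\hat h_n+\hat b_n$ solve (P2) on the first $n$ inputs, with $N_n$ support vectors. The *angular mesh* of a design is the length of the longest arc into which the angles $\pm\arccos(x_i/a)$ cut the circle.

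**Theorem 4 (Random designs)**

1. *For every $p$, every $\rho$ and every $\rho$-target, $\displaystyle\limsup_{n\to\infty}\frac{\log n}{n}\,\mathbb EN_n\le\frac{1250}{\beta}$.*
2. *For $p\ge3$, there is a single $\rho_0$-target such that $N\ge1/(10\delta)$ on every design of small enough angular mesh $\delta$. For arcsine inputs and large $n$, it gives $\mathbb EN_n\ge cn/\log n$.*

On Chebyshev nodes, $\delta=\pi/n$, so this target keeps a constant fraction of the sample. The factor $1/\log n$ comes from the gaps of a random design.

The size of a compression set governs the probability of error (Gärtner and Welzl, 2001; Campi and Garatti, 2023). Here, the relevant quantity is
$$\mathcal E_n=\mathbb P\big(|f(X_{n+1})-\hat f_n(X_{n+1})|>\epsilon\big).$$
Call the target *nontrivial* if $\mathbb P(\hat h_n\ne0)>0$ for some $n$.

**Corollary 5 (Generalization)** *For a nontrivial target, $\mathcal E_n=O(1/n)$ if $p\le2$ or if Theorem 3 applies. In all cases $\mathcal E_n=O(1/\log n)$, and this order is attained for every $p\ge3$.*

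## 6. Conclusion

Even without noise, a group penalty in the dual does not guarantee data sparsity. The worst-case count is logarithmic in the accuracy for one output, polynomial for two and unbounded for three, while mixtures of kernel functions retain the scalar order in every dimension. The sharp constant for two outputs remains open.

## Appendix A. Remarks

**Remark 1** The upper bounds in Theorems 2 and 3 are proved by counting zeros of $Q$, using only item 1 of Proposition 1. They therefore hold for (P1) with any $\lambda$, after adding $\lambda n\epsilon\rho^2/(4\kappa)$. This term does not depend on $n$ when the usual cost parameter $1/(\lambda n)$ is fixed. The lower bounds in these theorems hold for every $\lambda$.

**Remark 2** Sangnier et al. (2017, Remark 1) reject the coordinatewise tube because it yields no group penalty. With that tube, (P2) splits into $p$ scalar problems and keeps at most $pS_1(\rho)$ points. For fixed $p\ge2$ and large $\rho$, it is thus much sparser than the Euclidean tube in the worst case. Theorem 3, which has no factor $p$, gives a guarantee in favor of their choice.

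**Remark 3** With inputs in the plane, no bound independent of the design exists, even for $p=1$. An affine function of $k(\cdot,0)$ equals $1$ at the origin and $-1$ on a circle, and the converse in Proposition 1 applies to the origin together with any finite subset of that circle.

**Remark 4** Our results concern exact sparsity and exact tolerance. They do not prevent $\hat h$ from being well approximated by a shorter expansion, and $\mathcal E_n$ counts violations however small. The multivariate lower bounds use general vector labels, so they do not cover the labels $y_i\mathbb 1$ of joint quantile regression.

## Appendix B. Technical details

Rescaling the outputs, which replaces $\kappa$ by $\kappa/\epsilon$, we assume that $\epsilon=1$.

### B.1. Optimality conditions

**Proof (Proposition 1)** Write $r_i=r(x_i)$. A pair $(\hat h,\hat b)$ solves (P1) if and only if
$$\hat h=\sum_ik(\cdot,x_i)c_i,\qquad\sum_ic_i=0,\qquad\lambda nc_i\in\partial\ell_\epsilon(r_i).$$
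The loss $\ell_\epsilon$ vanishes on the unit ball and dominates $\kappa(|\cdot|-1)_+$. If $c_i\ne0$, the subgradient inequality tested at $c_i/|c_i|$ gives $c_i\cdot r_i\ge|c_i|$, hence $|r_i|\ge1$. With $g=h^\dagger-\hat h$, we obtain
$$\sum_i|c_i|\le\sum_ic_i\cdot r_i=\langle\hat h,g\rangle\le\|\hat h+g\|^2/4\le\rho^2/4.$$
In particular $\langle\hat h,g\rangle\ge0$, so $\|g\|\le\rho$. If $|r_i|>1$, testing at $r_i/|r_i|$ gives $\lambda n|c_i|\ge\kappa$, which bounds the number of such points. Finally, $\sum_ic_i\cdot(r_i-r_1)\ge\sum_i|c_i|$ gives the bound on the diameter.

Under the condition of item 2, no point has $|r_i|>1$. The optimal loss is then zero, so the two problems have the same solutions. Moreover, $c_i\cdot r_i\ge|c_i|$ forces $c_i=|c_i|r_i$, which gives (1).

For the converse, rescale the weights so that $\sum_iw_i\le\min(1,\kappa/(\lambda n))$. Put $h=\sum_iw_ik(\cdot,x_i)r_i$ and $f=h+r$, which is a $\rho$-target. For $|\xi|=1$ and $0\le s\le\kappa$, we have $s\xi\in\partial\ell_\epsilon(\xi)$. Hence $(h,0)$ is optimal, and $c_i=w_ir_i\ne0$ for all $i$. ∎

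We also need an identity. Suppose that $(h,r,\mu)$ and $(h',r',\mu')$ satisfy (1) with finite positive measures, and that $h+r-h'-r'$ is constant. Then
$$2\langle h,h-h'\rangle=2\int r\cdot(r'-r)\,d\mu=\int\big(Q'-|r-r'|^2\big)\,d\mu,$$
where $Q'=|r'|^2-1$. Adding the symmetric equality yields
$$2\|h-h'\|^2+\int|r-r'|^2\,d(\mu+\mu')=\int Q'\,d\mu+\int Q\,d\mu'.\tag{3}$$

### B.2. Analytic tools

The space $\mathcal H$ consists of the entire functions $g(z)=e^{-z^2/2}F(z)$, with $F=\sum_jA_jz^j$ and $A_j\in\mathbb R^p$, for which the following norm is finite (see Steinwart et al., 2006):
$$\|g\|^2=\sum_jj!\,|A_j|^2=\frac1\pi\int_{\mathbb C}|F|^2e^{-|z|^2}=(2\pi)^{-3/2}\int_{\mathbb R}|\mathcal Fg(\omega)|^2e^{\omega^2/2}\,d\omega.\tag{4}$$
Here $\mathcal Fg(\omega)=\int g(x)e^{-i\omega x}dx$. Consequently, for complex $z$ and real $x$,
$$|g(z)|\le\|g\|e^{|z|^2},\qquad|g^{(m)}(x)|\le\sqrt{(2m-1)!!}\,\|g\|,\qquad\int_{\mathbb R}|g|^2\le\sqrt{2\pi}\,\|g\|^2.\tag{5}$$
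Also, $\|e^{-x^2/2}P\|\le\sqrt{d!}\,\|P\|_1$ for polynomials of degree at most $d$.

Suppose that $Q$ has at least $m\ge1$ zeros in $\mathcal X$. Then $|r_\infty|\le2\rho$, so $|r(z)|\le3\rho e^{|z|^2}$ and $M_s(Q)\le10\rho^2e^{2s^2}$. Dividing out $m$ zeros and applying the maximum principle gives, for $s>a$ and $t\le s$,
$$M_t(Q)\le\Big(\frac{t+a}{s-a}\Big)^mM_s(Q).\tag{6}$$
In particular, for $m>a^2$ and $t\le\sqrt m$,
$$M_t(Q)\le10\rho^2\Big(\frac{e^2(t+a)}{\sqrt m-a}\Big)^m.\tag{7}$$

We use three classical inequalities (Borwein and Erdélyi, 1995; Ransford, 1995).

- **Remez.** If a real polynomial of degree at most $d$ is bounded in absolute value by $1$ on an interval, outside a subset of relative measure $s\le1/4$, then it is bounded by $e^{3d\sqrt s}$ on the whole interval.
- **Bernstein.** A trigonometric polynomial $\psi$ of degree at most $m$ satisfies $\int|\psi'|\le m\int|\psi|$ over the circle.
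- **Two constants.** For each nondegenerate interval $J\subset[0,1]$, there is $\theta\in(0,1)$ such that, for all $T>0$ and all entire $E$, the bounds $M_{4T}(E)\le1$ and $\sup_{TJ}|E|\le\eta$ imply $M_T(E)\le\eta^\theta$.

### B.3. Proof of Theorem 2

**One output** Assume that $N>0$. If $r-1$ has $m\ge1$ zeros in $\mathcal X$, the diameter bound, the interpolation remainder formula and (5) give
$$\frac12\le\sup_{\mathcal X}|r-1|\le\frac{(2a)^m}{m!}\,\rho\sqrt{2^mm!}.$$
Thus $m\le(2+o(1))\log\rho/\log\log\rho$. The same holds for $r+1$.

Conversely, let $\mathcal T_m$ be the Chebyshev polynomial and $r=2e^{(a^2-x^2)/2}\mathcal T_m(x/a)$. Then $\|r\|\le C^m\sqrt{m!}$, and $r$ takes each of the values $\pm1$ at $m$ points of $\mathcal X$. Proposition 1, with equal weights, gives $S_1(\rho)\ge2m$ whenever $C^m\sqrt{m!}\le\rho-1$.

**Two outputs, upper bound** Assume that $N>0$ and that $Q$ has at least $m\ge\Gamma\rho^4$ zeros in $\mathcal X$. We reach a contradiction when $\Gamma$ is large enough in terms of $a$. Put $T=\sqrt m/20$. Then $T$ is large and $\rho^2\le20T/\sqrt\Gamma\le T$. By (7),
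$$M_T(Q)\le10\rho^22^{-m}\le e^{-T}.$$

*Step 1: a slowly varying phase.* Let $r_{(1)},r_{(2)}$ be the components of $r$, and put $u=r_{(1)}+ir_{(2)}$ and $u^*=r_{(1)}-ir_{(2)}$. Since $uu^*=1+Q$, the function $v=u/\sqrt{1+Q}$ is holomorphic and has no zero on $|z|\le T$, with $1/v=u^*/\sqrt{1+Q}$. Write $v=e^{i\phi}$. On $[-T,T]$, $\phi$ is real and $|u-v|\le e^{-T}$.

Both $|v|$ and $|1/v|$ are at most $e^{2T^2}$ on the disc, so $|\operatorname{Im}\phi|\le2T^2$. The Schwarz integral formula gives
$$|\phi'|\le CT,\qquad|\phi'''|\le C/T\qquad\text{on }|z|\le T/2.\tag{8}$$
On the real segment, (5) gives $|\phi'|\le|u'|/|u|\le2\sqrt T$. Taylor's formula for $\phi'$, with step $T^{3/4}$, then yields $|\phi''|\le CT^{-1/4}$ on $[-T/3,T/3]$.

*Step 2: the phase is nearly at rest on most of the segment.* Let $I=[-T/4,T/4]$, $B=\{x\in I:|\phi'(x)|>T^{-1/20}\}$ and $H=T^{1/10}$. For $x\in B$, linearizing $\phi$ shows that the mean of $v$ over $[x,x+H]$ has modulus at most
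$$\frac{2}{H|\phi'(x)|}+CH^2T^{-1/4}\le CT^{-1/20}.$$
Since $|v|=1$, the variance of $v$ on this interval is close to $1$. Identifying $\mathbb R^2$ with $\mathbb C$, we have $g=u-r_\infty$, so the mean of $|g|^2$ over $[x,x+H]$ is at least $1/2$. Integrating over $x\in B$ and using (5) gives $|B|\le2\sqrt{2\pi}\rho^2$. Hence $s=|B|/|I|\le C/\sqrt\Gamma$.

*Step 3: it is nearly at rest everywhere.* By (8), the Taylor polynomial of $\phi'$ of degree $d=\lceil2\log_2T\rceil$ approximates $\phi'$ within $C/T$ on $I$. It is therefore bounded by $2T^{-1/20}$ on $I\setminus B$. For large $\Gamma$, we have $e^{3d\sqrt s}\le T^{1/40}$, and the Remez inequality gives $\sup_I|\phi'|\le CT^{-1/40}$. Thus $r(\mathcal X)$ has diameter at most $CT^{-1/40}+2e^{-T}<1$, contradicting Proposition 1.

**Two outputs, lower bound** Let $\omega=\pi/a$ and $F(z)=e^{z^2/2+i\omega z}=\sum_jA_jz^j$. For $z=x+iy$, we have $|F|^2e^{-|z|^2}=e^{-2y^2-2\omega y}$. Integrate this over $|z|^2\le2m+2$. Monomials are orthogonal on the disc, and $\int_0^{2m+2}t^je^{-t}dt\ge j!/2$ for $j\le m$, by Markov's inequality. Hence
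$$\sum_{j\le m}j!\,|A_j|^2\le C\sqrt m\qquad(m\ge1).$$

Let $\Pi_j$ be the polynomial of degree less than $n$ that interpolates $z^j$ on the design. Newton's formula gives
$$\|\Pi_j\|_1\le\sum_l\binom jla^{j-l}(1+a)^l=(1+2a)^j.$$
The polynomial $P=\sum_{j\le2n}A_jz^j+\sum_{j>2n}A_j\Pi_j$ agrees with $F$ on the design. Since $j!\ge n!\,(j-n)!$, the second sum contributes to the norm (4) at most
$$C\sqrt{n!}\sum_{j>2n}\frac{j^{1/4}(1+2a)^j}{\sqrt{j!}}\le C\sum_{l>n}\frac{l^{1/4}(1+2a)^{2l}}{\sqrt{l!}}\le C.$$
The real and imaginary parts of $e^{-x^2/2}P$ thus define $r\in\mathcal H$ with $\|r\|\le Cn^{1/4}$ and $r(x_i)=(\cos\omega x_i,\sin\omega x_i)$.

For a dense enough design, the origin is interior to the convex hull of these values, so it is a combination of all of them with positive weights. Proposition 1 gives $N=n$ whenever $Cn^{1/4}\le\rho-1$.

**Three outputs** In (2), the functions $U=(1-\cos\Omega)/\Omega^2$ and $V=\sin\Omega/\Omega$ are even in $\Omega$. They are therefore entire functions of $x$, of exponential type. We have
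$$r^\circ\cdot r^\circ-1=\pi^2(\Omega^2U^2+V^2-2U)=0.$$
On the real line, $g^\circ=r^\circ-(0,0,1)$ is $O(1/|x|)$. By the Paley–Wiener theorem, its Fourier transform is square integrable with compact support, so $g^\circ\in\mathcal H$ by (4). Take $\rho_0\ge\|g^\circ\|+1$.

At $\Omega=\pi$ and $\Omega=2\pi$, the curve passes through the two poles. At the four points where $\Omega\in\{3\pi/2,5\pi/2\}$, its first two coordinates visit the four open quadrants. All these points lie in $\mathcal X$. Every nonzero linear form is thus positive somewhere on $r^\circ(\mathcal X)$, so the origin is interior to the convex hull of this set. The same holds on any dense enough design, and Proposition 1 gives $N=n$. For $p>3$, append zero coordinates. ∎

### B.4. Proof of Theorem 3

Assume that $N>0$ and that $Q$ has at least $m\ge1$ zeros in $\mathcal X$. By Proposition 1, $g=k\nu'$ for a measure of total variation at most $2\rho^2$. Thus $g=e^{-z^2/2}G$ with $|G(z)|\le2\rho^2e^{a|z|}$, and
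$$Q=E_0+e^{-z^2/2}E_1+e^{-z^2}E_2,\qquad E_0=|r_\infty|^2-1,\quad E_1=2r_\infty\cdot G,\quad E_2=G\cdot G.$$
Let $\Lambda(s)=\max_jM_s(E_j)$. Then $\Lambda(s)\le8\rho^4e^{2as}$, and $\Lambda(a)\ge1/4$ by the diameter bound. By the three-circles theorem, $\log\Lambda$ is convex in $\log s$. Put $L=\log\rho$, which we may assume large. Comparing the radii $T$, $4T$ and $L$ gives
$$\log\frac{\Lambda(4T)}{\Lambda(T)}\le C\frac{L}{\log L}\qquad\text{for }2a\le T\le L^{2/3}.\tag{9}$$

We show that the three terms of $Q$ cannot cancel. Write $\Lambda=\Lambda(4T)$ and suppose that $M_T(Q)\le e^{-T^2}\Lambda$.

- Evaluating at $z=T$ gives $|E_0|\le3e^{-T^2/2}\Lambda$.
- Solving for $E_1$ on $[T/4,T/2]$ gives $|E_1|\le5e^{-T^2/32}\Lambda$ there. By the two-constants inequality, $M_T(E_1)\le5e^{-2\eta T^2}\Lambda$ for an absolute $\eta\in(0,1/64)$.
- Solving for $E_2$ on $[0,\sqrt\eta\,T]$ gives $|E_2|\le9e^{-\eta T^2}\Lambda$ there. By the same inequality, $M_T(E_2)\le9e^{-cT^2}\Lambda$.

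Hence $\Lambda(T)\le9e^{-cT^2}\Lambda(4T)$. This contradicts (9) for $T^2=C'L/\log L$ with $C'$ a large enough constant.

For this $T$, we therefore have $M_T(Q)>e^{-T^2}\Lambda$, whereas $M_{4T}(Q)\le3e^{16T^2}\Lambda$. Now (6) gives $2^m\le3e^{17T^2}$, which is the upper bound.

For sharpness, let $P$ be $\mathcal T_m$ transplanted affinely to $[e^{-a^2/m},e^{a^2/m}]$, so that $\|P\|_1\le(Cm)^m$. The function $r=2e^{(a^2-x^2)/2}P(e^{ax/m})$ takes each of the values $\pm1$ at $m$ points of $\mathcal X$. It is a combination of the functions $k(\cdot,ja/m)$, $0\le j\le m$, with total variation at most $(Cm)^m$. The construction in Proposition 1 adds at most $1$ to the total variation and gives $N=2m$. For $p>1$, append zero coordinates. ∎

### B.5. Proof of Theorem 4, upper bound

We may assume that the target is nontrivial. Then $\|\hat h_{n_0}\|\ge c_0$ with positive probability, for some $n_0$ and $c_0>0$. Adding constraints cannot decrease the value of (P2). Splitting the sample into blocks of size $n_0$ shows that
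$$\mathbb P(\|\hat h_n\|<c_0)\ \text{ decays exponentially in }n.\tag{10}$$

Set $\gamma=5/\beta$, $A=250\gamma$, $m=\lceil An/\log n\rceil$ and $d=\lceil10n/\log n\rceil$. Call a sample *saturated* if $N_n\ge m$ and $\|\hat h_n\|\ge c_0$. By (10), it suffices to show that this event has probability less than $1/n$ for large $n$. Suppose that its probability is at least $1/n$.

**Saturated samples have almost the same moments** Take two saturated samples, with triples $(h,r,\mu)$ and $(h',r',\mu')$ as in (1). By (7), $|Q|$ and $|Q'|$ are at most $e^{-(A/2+o(1))n}$ on $\mathcal X$. By (3) and Cauchy–Schwarz, both $\Delta=\|h-h'\|$ and $\int|r-r'|\,d\mu'$ are at most $e^{-(A/4+o(1))n}$. All these estimates are uniform over saturated samples.

Let $\nu=r\mu-r'\mu'$, so that $k\nu=h-h'$. By (4) and the bound on the masses,
$$\Big|\int x^je^{-x^2/2}\,d\nu\Big|\le\min\big(\sqrt{j!}\,\Delta,\ \rho^2a^j\big).$$
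Expand $r=e^{-x^2/2}\sum_jA_jx^j$. The $j$th Taylor coefficient of $e^{x^2/2}$ is at most $1/\sqrt{j!}$, so $|A_j|\le3\rho/\sqrt{j!}$. For $l\le2d$, splitting the series at $j=m$ gives
$$\Big|\int x^l\,r\cdot d\nu\Big|\le3\rho(m+1)(m+2d)^d\Delta+3\rho^3\sum_{j>m}\frac{a^{j+l}}{\sqrt{j!}}\le e^{-(A/4-10+o(1))n}.$$
Moreover, $r\cdot d\nu=d\mu-(r\cdot r')\,d\mu'$, and $|1-r\cdot r'|\le|r-r'|$ on the support of $\mu'$. For large $n$, we obtain
$$\Big|\int P\,d(\mu-\mu')\Big|\le e^{-50\gamma n}\|P\|_1\qquad\text{whenever }\deg P\le2d.\tag{11}$$

**One of them has many heavy atoms** Two independent samples are both saturated with probability at least $n^{-2}$. Their $2n$ points fail to be $n^{-\gamma}$-separated with probability $O(n^{-3})$. We can therefore fix two saturated samples whose points are so separated, with measures $\mu$ and $\mu'$.

Call an atom *heavy* if its mass is at least $e^{-21\gamma n}$. Since $\mu(\mathcal X)\ge\|h\|\ge c_0$, some atom $x_0$ of $\mu$ has mass at least $c_0/n$. Suppose that each measure has at most $d$ heavy atoms. Let $P$ be the Lagrange polynomial equal to $1$ at $x_0$ and to $0$ at the other heavy atoms of both measures. Both $\|P\|_1$ and $\sup_{\mathcal X}|P|$ are at most $((1+2a)n^\gamma)^{2d}=e^{(20\gamma+o(1))n}$. Then (11) gives
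$$c_0/n\le\big(e^{-50\gamma n}+2ne^{-21\gamma n}\big)\,e^{(20\gamma+o(1))n},$$
which is false for large $n$.

So one of the measures, say $\mu$, has more than $d$ heavy atoms. If $q$ is monic of degree $d-1$, one of these atoms is at distance at least $n^{-\gamma}/2$ from all zeros of $q$. Hence
$$\int q^2\,d\mu\ge e^{-21\gamma n}(n^{-\gamma}/2)^{2d}\ge e^{-42\gamma n}.\tag{12}$$

**Every saturated sample meets many fixed intervals** This step is a quantitative form of the classical separation property of Gauss nodes. Let $z_1<\dots<z_d$ be the nodes of the Gauss quadrature of $\mu$, which lie in $\mathcal X$. The quadrature is exact up to degree $2d-1$. For $1<j<d$, put
$$q_j=\prod_{i\ne j}(x-z_i),\qquad P_j=\frac{q_j^2}{(x-z_{j-1})(z_{j+1}-x)}.$$
The polynomial $P_j$ is nonpositive outside $I_j=(z_{j-1},z_{j+1})$, and $\|P_j\|_1\le(1+a)^{2d}=e^{o(n)}$. Both $P_j$ and $q_j^2$ vanish at all nodes except $z_j$. By exactness and (12),
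$$\int P_j\,d\mu=\frac{\int q_j^2\,d\mu}{(z_j-z_{j-1})(z_{j+1}-z_j)}\ge a^{-2}e^{-42\gamma n}.$$
By (11), $P_j$ has a positive integral under the measure of *every* saturated sample. Every such sample therefore meets every $I_j$.

The $J=\lfloor(d-1)/2\rfloor$ intervals with even index are disjoint, and at least half of them have probability at most $2/J$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability of meeting all these intervals is at most the product of the probabilities of meeting each. Since $J\sim5n/\log n$, a sample is saturated with probability at most
$$\big(1-(1-2/J)^n\big)^{J/2}\le\exp\big(-n^{3/5+o(1)}\big)<1/n.$$
This is a contradiction. ∎

### B.6. Proof of Theorem 4, lower bound

**The target** As $w$ ranges over the polynomials that are positive on $\mathcal X$, the vectors $\int r^\circ w\,d\sigma$ form a convex cone. Its closure contains $r^\circ(\mathcal X)$, so the cone is dense in $\mathbb R^3$ by Section B.3. Being convex, it is all of $\mathbb R^3$.

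Choose $w$ such that $\mu^\circ=w\sigma$ is a probability measure with $\int r^\circ d\mu^\circ=0$. Put $h^\circ=k(r^\circ\mu^\circ)$ and $f=h^\circ+r^\circ$, which is a $\rho_0$-target. The triple $(h^\circ,r^\circ,\mu^\circ)$ satisfies (1), and $|r^\circ|\equiv1$. For the solution on any design, (3) therefore gives
$$2\|\hat h-h^\circ\|^2\le\int Qw\,d\sigma.$$

**The solution is very close to $h^\circ$** Let $m=\lfloor1/(2\delta)\rfloor$. The function $Qw$ is entire with $M_t(Qw)\le Ce^{3t^2}$, because $\|g\|\le\rho_0$ and $|r(x_1)|\le1$. By Cauchy's estimate at radius $\sqrt m$, its Taylor polynomial $P$ of degree $m$ approximates it on $\mathcal X$ within $\eta=C^mm^{-m/2}$.

Since $Q\le0$ on the design, $\psi(\vartheta)=P(a\cos\vartheta)-\eta$ is nonpositive at the angles of the design. Integrating arc by arc and using the Bernstein inequality,
$$\int\psi_+\le\delta\int|\psi'|\le\frac12\int|\psi|.$$
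Thus $\int\psi\le0$, so $\int Qw\,d\sigma\le2\eta$ and
$$\|\hat h-h^\circ\|\le C^mm^{-m/4}.\tag{13}$$

**Short expansions are not that close** Let $q$ be the monic polynomial of degree $N$ vanishing at the support vectors, and let $\varphi=e^{-x^2/2}q^2r^\circ$. The function $r^\circ$ has exponential type, and
$$|q(z)|^4\le(|z|+a)^{4N}\le16^N(2N)!\,e^{(|z|+a)^2/4}.$$
By (4), $\varphi\in\mathcal H$ and $\|\varphi\|\le C4^N\sqrt{(2N)!}$. We have $\langle\varphi,\hat h\rangle=0$, while expanding $q$ in Chebyshev polynomials gives
$$\langle\varphi,h^\circ\rangle=\int e^{-x^2/2}q^2w\,d\sigma\ge c\int q^2\,d\sigma\ge c(a/2)^{2N}.$$
Hence $\|\hat h-h^\circ\|\ge(C(N+1))^{-(N+1)}$. Comparison with (13) yields $N\ge(1/4-o(1))m$, which exceeds $1/(10\delta)$ for small $\delta$.

For arcsine inputs, the angles $\arccos(X_i/a)$ are uniform on $[0,\pi]$. Each of their $n+1$ spacings exceeds $2\pi\log n/n$ with probability at most $n^{-2}$. Thus $\delta\le4\pi\log n/n$ with probability tending to one. ∎

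### B.7. Proof of Corollary 5

Suppose that $\hat h_n\ne0$. If $X_{n+1}$ satisfies the tolerance, then $\hat f_n$ remains optimal, so $X_{n+1}$ is not a support vector of the enlarged sample.

Conversely, suppose that $X_{n+1}$ is not a support vector. The measures of the two solutions are then carried by the first $n$ points, so the right-hand side of (3) is nonpositive. It follows that $\hat h_n=\hat h_{n+1}$ and that the two residuals agree at some point. Hence $\hat f_n=\hat f_{n+1}$, and $X_{n+1}$ satisfies the tolerance.

By exchangeability,
$$\Big|\mathcal E_n-\frac{\mathbb EN_{n+1}}{n+1}\Big|\le\mathbb P(\hat h_n=0),$$
which is exponentially small by (10). The corollary follows from Theorems 2, 3 and 4. ∎
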